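# On the Optimal Local Cache Update Rule in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), a client trains on a cache of $B$ samples and tries to keep its label proportions close to the unknown long-term proportions. The selective replacement rules of Wang, Bian and Xu compute the next label counts from the current counts, the new batch and the round number. With fractional counts, their dynamic rule accumulates discrepancy $O(\log T)$ in $T$ rounds. We determine what rules of this form can do with whole samples. For $R$ classes and bounded correlation time, every such rule accumulates discrepancy at least of order
$$1+\big(T/B^{2-2/R}\big)^{R^2/(2R^2+1)}+T/B^2 .$$
A new rule attains this bound up to a factor $B^{o(1)}$ when $R\le4$, so the optimal exponent for two classes is $4/9$. For every $R$ it attains the exponent $1/2$, which is within $1/(4R^2+2)$ of optimal. The bounds also give the dependence on the correlation time.

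## I. Introduction

A client in SFL sees its data as a stream and can store only a small part of it. Wang, Bian and Xu [1] showed that the choice of what to store enters their convergence bound through one quantity. This is the squared distance between the cached and the long-term label distributions, summed over the rounds. They proposed Static and Dynamic Ratio Selective Replacement (SRSR and DRSR), proved that the target of DRSR has discrepancy $O(1/t)$ in round $t$, and left the design of better rules for future work.

Two features of these rules make their limits unclear. The first is **Whole Samples**. The corrections prescribed by DRSR soon become smaller than one sample, so a cache cannot carry them out. The second is **One Memory**. The label counts are all that the rule remembers, and they are also what the client trains on. A rule can use the counts to record intermediate results, but doing so moves them away from their target.

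We study the best possible rule under these two constraints. The contributions are the following.

1. We prove a lower bound for all randomized, time-dependent rules. The accumulated discrepancy grows polynomially from round $B^{2-2/R}$ onward, well before the rounding error $1/B^2$ becomes the obstacle.
2. We construct a rule that matches the bound up to $B^{o(1)}$ for $R\le4$ and nearly matches its exponent for all $R$. For $R=2$ and $T=B^2$, the optimum is $B^{4/9+o(1)}$. In comparison, fractional DRSR gives $O(\log B)$ and DRSR with unbiased rounding gives $\Omega(B)$.
3. We give a method for lower bounds on learners whose memory must also serve as their estimate. It applies equally to training with low-precision weights and no other state.

Section II reviews earlier work and Section III sets up the problem. Section IV describes the rules, and Section V gives the lower bound and the main theorem. Section VI concludes. All proofs are in the appendices.

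## II. Related Work

Federated learning with streaming data and limited storage has been approached through data selection [2], sample weighting [3], and admission and retention policies [4]. These works analyze particular policies or families of policies. The closest work is [1], from which we take the model, the form of the rules and the performance measure. It contains no lower bound.

Estimation with finitely many states is surveyed in [5]. A time-invariant machine with $S$ states estimates a Bernoulli parameter with optimal limiting risk $\Theta(1/S)$ [6]–[8]. Machines with a clock are far more powerful [9]. Braverman, Garg and Woodruff [10] and Braverman, Garg and Zamir [11] studied their power to detect a small bias, and [11] found a threshold at bias $n^{-1/3}$ for $n$ samples. Wu, Wang and Deng [12] study working memory for mean estimation with a public clock. In these models a state may be given any output. Here the state is the output and is charged in every round, as in the training of quantized networks [13].

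Our proofs use several earlier ideas. Recursion without a stack comes from [11], and a workspace shared on a fixed schedule also appears in [12]. Recovering a number from its least significant digit upward is familiar from phase estimation [14]. Lemma 1 extends the spread argument for the maximum overhang problem [15] to mass that enters and leaves. One step of Lemma 3 is the integration by parts behind the van Trees inequality [16]. The decomposition into twin flows in Section V is, to our knowledge, new.

## III. Problem Formulation

### A. System Model

Clients update their caches separately, so we consider one client. There are $R\ge2$ classes, and $d=R-1$. The cache holds $B$ samples, and $B_s=B/M$ samples arrive in each round. Let $u_t$ be the label distribution of batch $t$, and let $v_t$ be that of the cache after round $t$. The initial $v_0$ is fixed.

**Assumption 1 (Stream).** There is an unknown distribution $\pi$ with $\mathbb E u_t=\pi$ for all $t$. For each $t$, the batches up to round $t$ are independent of those after round $t+\Gamma$. Every class is supplied: $u_t^r\ge\alpha$ for a fixed $\alpha\in(0,1/R)$.

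The independence condition strengthens the zero-covariance condition of [1], so our lower bound also holds under that condition.

**Definition 1.** A *count-based rule* chooses $v_t$ as a randomized function of $(t,v_{t-1},u_t)$. The counts $Bv_t^r$ must be nonnegative integers with sum $B$, and must satisfy $Bv_t^r\le Bv_{t-1}^r+B_su_t^r$.

The rule may depend on all parameters except $\pi$. Selective replacement [1] realizes the chosen counts. By Assumption 1, any change of at most $\alpha/M$ in each coordinate is allowed.

SRSR and DRSR, rounded to feasible counts, are count-based. Rules that keep side counters, or store information in the order of the samples, are not, and our lower bound does not apply to them.

### B. Objective

The accumulated discrepancy and its minimax value are
$$\psi=\sum_{t=1}^T\mathbb E\|v_t-\pi\|^2,\qquad \psi^*=\inf_{\text{rules}}\ \sup_{\text{streams}}\ \psi .$$
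The term $\Phi_L$ in the convergence bound of [1] is proportional to an upper bound on $\psi/T$. Put
$$N=\frac T{\Gamma+1},\qquad N_0=B^{2d/R},\qquad \kappa_R=\frac{R^2}{2R^2+1},$$
$$F(\kappa)=(\Gamma+1)\Big[1+(N/N_0)^{\kappa}+N/B^2\Big].$$

Throughout, $T\ge\Gamma+1$. The constants $c,C>0$ depend only on $R,M,\alpha$, and $B$ is sufficiently large in terms of these three. We write $x\lessapprox y$ for $x\le e^{C\sqrt{\ln B}\,\ln\ln B}\,y$. This factor is $B^{o(1)}$.

## IV. Local Cache Update Rules

### A. SRSR and DRSR with Rounding

Both rules aim at $(1-\gamma_t)v_{t-1}+\gamma_tu_t$. The weight $\gamma_t$ is constant for SRSR and equals $1/t$ for DRSR.

**Proposition 1.** Suppose a count-based rule satisfies $\mathbb E[v_t\mid v_{t-1},u_t]=(1-\gamma_t)v_{t-1}+\gamma_tu_t$ for a deterministic sequence $\gamma_t\in[0,1]$. Then $\psi\ge cT/B$ on some stream.

*Proof.* See Appendix A. ∎

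Thus no choice of weights removes the error floor $1/B$ under unbiased rounding.

### B. Clocked Ratio Selective Replacement (CRSR)

CRSR lets the cache make short excursions away from $\pi$, during which the counts serve as a counter. The round number records the purpose of each excursion. We first describe an abstract machine and then write its state into the counts.

Let
$$g=8\lceil\log_2B\rceil,\qquad b=2^{\lceil\sqrt{\log_2B}\rceil},\qquad \omega=b^{-4}.$$
Let $\beta$ be the largest power of $b^R$ not exceeding $\omega B$, and let $\varepsilon_0=\beta^{-d/R}$. Up to factors hidden by $\lessapprox$, $\beta$ equals $B$ and $\varepsilon_0^{-2}$ equals $N_0$.

The rule changes the counts only in rounds $1,\Gamma+2,2\Gamma+3,\dots$, which we call *steps*. In this subsection $p=(\pi^1,\dots,\pi^d)$. In a step the machine may draw a bit with mean $u_t^j$. Given the previous steps, this bit is Bernoulli with mean $p_j$. An *estimate at scale $s$* is a point $Y\in s\mathbb Z^d$ with $\|Y-p\|_\infty\le gs/8$.

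**1) Averaging by residues.** An *averager* of precision $m$, a power of two, reads independent integer vectors with a common mean $z$. It produces an integer vector $y$ with mean $mz$.

It has stages $i=0,\dots,i^*$. Put $m_i=m/2^i$. In stage $i$, for each coordinate $j$ in turn, it reads $m_i^2$ new inputs and adds their $j$th coordinates modulo $gm_i$. Denote the unreduced sum by $S_{i,j}$.

- Stage 0 defines $y_j$ by rounding $S_{0,j}/m$ up or down at random, without bias. The machine learns only $y_j \bmod g$.
- Stage $i\ge1$ extends $y_j\bmod 2^{i-1}g$ to $y_j\bmod 2^ig$. Of the two candidates, it takes the one closer to $2^iS_{i,j}/m_i$ modulo $2^ig$.

At the end it returns the vector with these residues that is nearest to a given *reference point*. Its memory consists of a *core* (the counter and the residues modulo $g$) and at most $i$ *extra bits* per coordinate.

**2) Recursion on a timetable.** Fix scales $\delta_\ell=\delta_0b^{-\ell}$ for $0\le\ell\le L$, and write $\varepsilon=\delta_L$. A call of level $\ell$ runs an averager and returns $Y_\ell=\delta_\ell y$.

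At level 0, the precision is $1/\delta_0$ and the inputs are bits, one per step. At level $\ell+1$, we take $m=b$ and $i^*=\log_2b$. Each input is $Y_\ell/\delta_\ell$ for a new call of level $\ell$, and the reference point is $b$ times the last input.

Part of the memory at level $\ell+1$ is designated as *clocked*. For each input, a fixed timetable has one slot for every possible value of the clocked part. Each slot lasts as long as a call of level $\ell$. The first input has a single slot.

The machine makes the call in the slot that matches its value. During the call it erases the clocked part, which the round number now reveals, and its previous $Y_\ell$. It carries along all unclocked memory of the enclosing calls.

In the other slots the machine is *parked*. It keeps the averager's memory, the latest $Y_\ell$, and a flag saying whether the current input has been read. During a call of level 0 it is *active*.

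**3) Refinement phases.** Each phase makes one call of level $L$. All scale parameters of a phase are powers of $b$.

*Phase A$(\sigma,\varepsilon)$* requires $\varepsilon_0\le\sigma\le\omega$ and $1/(\omega\beta)\le\varepsilon\le\sigma$. It starts from an estimate at scale $\sigma$. We take $\delta_0=\sigma$, with $i^*=\log_2(\omega/\sigma)$ at level 0. Only the cores are clocked.

For an active machine, let $k$ be the sum of the current stage indices of all levels, and let $s=\min(2^k\sigma,\omega)$. The machine carries the *address* $s\lfloor Y/s\rfloor$, where $Y$ is the estimate it held when the current level-0 call began. So each extra bit displaces one bit of the address, until $s=\omega$. The reference point at level 0 is the address divided by $\sigma$.

*Phase B$(\lambda)$* is used for $R\le4$, with $\lambda\ge b^3$ a power of $b$. Its scales are
$$\delta_0=\varepsilon_0\lambda^{d},\quad \sigma=\varepsilon_0\lambda^{-1},\quad \rho=\varepsilon_0\lambda^{-(d+2)},\quad \varepsilon=\varepsilon(\lambda)=\varepsilon_0\lambda^{-(R^2+1)}. \tag{1}$$
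It requires $\varepsilon\ge1/(\omega\beta)$. It starts from an estimate $Y$ at scale $\varepsilon(\lambda/b)$, which is at most $\rho$ because $\lambda\ge b^3$.

Write $\rho\lfloor Y/\rho\rfloor=a+o$ with $a\in\sigma\mathbb Z^d$ and $o\in\rho\mathbb Z^d\cap[0,\sigma)^d$. The timetable has one slot for each offset $o$, and the machine makes its level-$L$ call in its own slot. Before and after that slot it is *idle*, holding only the old or the new estimate.

During the call the machine carries $a$, and all averager memory above level 0 is clocked. Level 0 uses $i^*=0$ and the reference point $(a+o)/\delta_0$.

**4) Writing the state into the cache.** Each state has an anchor and a scale.

| State | Anchor | Scale |
|---|---|---|
| Idle, or finished | its estimate | scale of the estimate |
| Active in Phase A | its address | $\min(2^k\sigma,\omega)$ |
| Active in Phase B | $a$ | $\sigma$ |
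| Parked in Phase B, with $\delta_\ell>\rho$ | $a+o$ | $\rho$ |
| Any other parked state | $Y_\ell$ | $\delta_\ell$ |

A state with anchor $x$ and scale $s$ is represented by label proportions whose first $d$ coordinates lie in $x+[0,s)^d$. Appendix B shows that the states that matter can be given distinct proportions. Appendices B and C specify the warm-up and the order of the phases.

**Proposition 2.** For every $R$, CRSR with Phase A achieves $\psi\lessapprox F(1/2)$.

*Proof.* See Appendix B. ∎

**Proposition 3.** For $R\le4$, CRSR with both phases achieves $\psi\lessapprox F(\kappa_R)$.

*Proof.* See Appendix C. ∎

In Phase B, all values of $p$ in a cell of side $\rho$ use the same excursion states. This saves states, but the cache forgets its position within the cell and has to learn it again. The next section shows that every rule faces this trade-off.

## V. Optimality Analysis

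We view a deterministic rule as a *program* with layers $0,\dots,n$ and a single root. On reading label $r$, it moves from node $x$ to a node $xr$ in the next layer. Each node has a location $v(x)$ with $\sum_rv^r(x)=1$.

The program is *sparse* if each layer has at most $CB^d$ nodes, of which at most $C(B\sigma)^d$ lie in any ball of radius $\sigma\ge1/B$. The labels are independent with a law $p$ in the cube
$$\mathcal C=\{p:\ 1/(2R)\le p_r<1/R\ \text{ for } r\le d\}.$$
In this section $p$ has all $R$ coordinates, and each is at least $1/(2R)$.

A *$p$-flow* consists of mass that is injected at nodes, moves from $x$ to $xr$ in proportion $p_r$, and is eventually released. At each node, either all or none of the arriving mass is released, and injection happens afterwards. Layer $n$ releases everything and has no injections. Write $\mu(x)$ for the mass leaving $x$, $A(x)$ for the total mass leaving the layer of $x$, and $J$ for the total mass injected.

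A *valuation* consists of numbers $q(x)$ and $q(x,r)$ with $q(x)=\sum_rp_rq(x,r)$, such that $q(x,r)=q(xr)$ unless $xr$ is a releasing node. Put
$$\Delta(x)=\max_{r,r'}|q(x,r)-q(x,r')|,\qquad Q=\sum_x\mu(x)\Delta(x)^2,\qquad \Lambda_\eta=\sum_{x:\ \mu(x)\le\eta A(x)}\mu(x).$$

The sum $\sum\mu\Delta$ measures how strongly the outcome can respond to a change in $p$. The first lemma says that nodes holding a large share of the flow contribute little to it.

**Lemma 1.** For every $p$-flow, valuation and $\eta>0$,
$$\sum_x\frac{\mu(x)^2\Delta(x)}{A(x)}\le6R^2\sqrt{JQ},\qquad \sum_x\mu(x)\Delta(x)\le\sqrt Q\Big(\frac{6R^2\sqrt J}\eta+\sqrt{\Lambda_\eta}\Big).$$

*Proof.* See Appendix D. ∎

Call a $p$-flow $\mu$ and a $p'$-flow $\mu'$ *twins* if they have the same injections and obey the following release rule. Before layer $n$, both release at a node exactly when one arriving mass exceeds twice the other. Twins therefore satisfy $\mu/2\le\mu'\le2\mu$. They describe mass for which the program has not yet separated $p$ from $p'$.

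**Lemma 2.** Let $\mu,\mu'$ be twins in a sparse program, with $\delta=\|p-p'\|_1>0$. Let $e$ be their combined mass arriving at layer $n$, and let
$$W=\sum_x\big(\mu(x)\|v(x)-p\|^2+\mu'(x)\|v(x)-p'\|^2\big).$$
Then, for every valuation of $\mu$ and every $\sigma\ge1/B$,
$$\Big(\sum_x\mu(x)\Delta(x)\Big)^2\le CQ\Big[\Big(\frac{(B\sigma)^d}\delta+\frac1{\sigma^2}\Big)W+\frac e{\delta^2}\Big].$$

*Proof.* See Appendix E. ∎

We apply this to a grid of values of $p$ with spacing $\rho$. All their mass can be paired into twins, apart from a remainder that belongs to a single value at each node. Lemma 2 controls the paired mass, and the number of nodes controls the remainder.

**Lemma 3.** Run a sparse program with $p$ uniform on $\mathcal C$. Let $\varepsilon^2$ be the mean of $\|v-p\|^2$ at layer $n$, and let $\Psi$ be the sum of these means over all layers. If $\sigma\ge1/B$ and $1/(2R\rho)$ is a positive integer, then
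$$\frac c\varepsilon\le\sqrt{\Psi\Big(\frac{(B\sigma)^d}\rho+\frac1{\sigma^2}\Big)}+\frac1\rho+\big(nB^d\rho^d\big)^{1/3}. \tag{2}$$

*Proof.* See Appendix F. ∎

Substituting the scales of Phase B into (2) gives the main result.

**Theorem 1.** Under Assumption 1, for every $R\ge2$,
$$c\,F(\kappa_R)\ \le\ \psi^*\ \lessapprox\ F(1/2).$$
For $R\le4$, also $\psi^*\lessapprox F(\kappa_R)$. In that case
$$\psi^*=B^{o(1)}\,(\Gamma+1)\Bigg[1+\Big(\frac{T}{(\Gamma+1)B^{2-2/R}}\Big)^{\frac{R^2}{2R^2+1}}+\frac T{(\Gamma+1)B^2}\Bigg].$$

*Proof.* See Appendix G. ∎

The three terms describe three regimes. Up to $N=N_0$, a real cache does as well as fractional DRSR, up to $B^{o(1)}$, and the exponent of this threshold is exact for every $R$. After that, the middle term takes over, with exponent $4/9$, $9/19$ and $16/33$ for two, three and four classes. The rounding term dominates last. For $R=2$ this happens only from $N=B^{14/5}$ onward.

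The lower bound never uses the restriction on which samples can be inserted. It therefore also applies to low-precision training.

**Corollary 1.** Consider minimizing $f(w)=\mathbb E\|w-\mathbf e_X\|^2$ from $T$ independent samples of $X\in\{1,\dots,R\}$, where $\mathbf e_r$ is the $r$th unit vector. Suppose an algorithm keeps nothing between samples except a clock and its iterate, a probability vector with entries in $\mathbb Z/B$. Then, for some law of $X$, its expected regret is at least $c\,[1+(T/N_0)^{\kappa_R}+T/B^2]$.

*Proof.* We have $f(w)-\min f=\|w-p\|^2$, where $p$ is the law of $X$. Apply Appendix G with $\Gamma=0$ and $\alpha'=0$. ∎

## VI. Conclusion

When the label counts are a rule's only memory, the logarithmic discrepancy of fractional DRSR cannot last beyond about $B^{2-2/R}$ independent batches. The optimal discrepancy then grows polynomially. We have found the exponent exactly for $R\le4$. For $R\ge5$ it lies between $1/2-1/(4R^2+2)$ and $1/2$, and its exact value remains open. CRSR is an asymptotic construction, and we make no claim about its performance at small cache sizes. Whether the factor $B^{o(1)}$ can be removed is also open.

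## Appendix A. Proof of Proposition 1

Let $\alpha'=\lceil\alpha B_s\rceil/B_s$, so that $1-R\alpha'\ge c$. For a label $r$, define the batch distribution
$$U(r)=\alpha'\mathbf 1+(1-R\alpha')\mathbf e_r. \tag{3}$$
Take $u_t=U(X_t)$ with $X_t$ i.i.d., and put $\xi_t=v_t^1-\pi^1$. Choose $\Pr(X_t=1)\in\{1/3,2/3\}$ so that $\xi_0^2\ge c$.

The increment $D_t=v_t^1-v_{t-1}^1$ is a multiple of $1/B$. Hence, for a constant $c_1>0$,
$$\mathbb ED_t^2\ge\frac{\mathbb E|D_t|}B\ge\frac{\gamma_t\,\mathbb E|u_t^1-v_{t-1}^1|}B\ge\frac{c_1\gamma_t}B .$$
It follows that $\mathbb E\xi_t^2\ge(1-2\gamma_t)\mathbb E\xi_{t-1}^2+c_1\gamma_t/B$.

If $\gamma_t\le1/2$, this preserves the inequality $\mathbb E\xi^2\ge c_1/(2B)$. If $\gamma_t>1/2$, then $\mathbb E\xi_t^2\ge\gamma_t^2\operatorname{Var}(u_t^1)\ge c$. Induction and summation finish the proof. ∎

## Appendix B. Proof of Proposition 2

Steps 1–4 apply to both phases. Every schedule below has $O(\sqrt{\log B})$ phases, each with $L=O(\sqrt{\log B})$.

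**Step 1: Warm-up.** For $\lceil\omega^{-2}\ln(1/\omega)\rceil$ steps, move to $(1-\omega^2)v+\omega^2u_t$, rounded to valid counts with error at most $1/B$ per coordinate. These moves are allowed, and their total discrepancy is $\lessapprox1$.

The initial error shrinks to at most $\omega$. The rounding errors add up to at most $1/(B\omega^2)\le\omega$. By Hoeffding's inequality, the sampling error is at most $g\omega/16$, except with probability $Ce^{-cg^2}$. Rounding down to $\omega\mathbb Z^d$ then gives an estimate at scale $\omega$.

**Step 2: Good runs.** The machine draws its bits in a fixed order of coordinates, although at random times. These bits are therefore independent. Define every $y_j$ and $S_{i,j}$ from them using unreduced sums.

By Hoeffding's lemma and induction, $y_j$ at level $\ell$ has mean $p_j/\delta_\ell$ and is sub-Gaussian with variance proxy $(\ell+2)/4$. Each $S_{i,j}/m_i$ at that level has at most the same proxy.

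Call a run *good* if the warm-up succeeds and every $y_j$ and $S_{i,j}/m_i$ is within $g/8$ of its mean. There are $B^{O(1)}$ such conditions, and each fails with probability at most $Ce^{-cg^2/(L+2)}$. So a run is good with probability at least $1-B^{-2}$, and the other runs add at most $2T/B^2$ to $\psi$.

In a good run, for $i\ge1$,
$$|y_j-2^iS_{i,j}/m_i|\le(1+2^i)g/8<2^ig/4 .$$
Hence every extra bit is correct. The reference point is also within half the final modulus of $y$:

- Above level 0, its distance is at most $(b+1)g/8<bg/2$.
- At level 0 of Phase A, the final address is within $g\omega/4$ of $p$. The distance is at most $g\omega/(4\sigma)+g/8<g\omega/(2\sigma)$.
- At level 0 of Phase B, $a+o$ is within $g\rho/4\le g\delta_0/4$ of $p$. The distance is at most $3g/8$.

By induction, every call of level $\ell$ returns the correct $y$, and so returns an estimate at scale $\delta_\ell$. Also, every state of scale $s$ has $s\le\omega$ and has its anchor within $gs$ of $p$ in the maximum norm.

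**Step 3: Placement.** Call a state *regular* at a step if it occurs there in a good run for some admissible stream. We verify below that
$$\text{at most } b^3(\beta s)^d \text{ regular states share a step, a scale } s \text{ and an anchor.} \tag{4}$$

Color the points of $(\mathbb Z/B)^d$ by their first count modulo $g$. The scales are powers of two in $[b^8/B,\omega]$, so each scale can be given its own color. The cube $x+[0,s)^d$ has at least $c(Bs)^d/g$ points of each color. This exceeds $b^3(\beta s)^d$, which is at most $(Bs)^d/b$. Cubes of the same scale are disjoint. Hence the regular states of one step can be assigned distinct points in their cubes.

In a good run these points are within $(g+1)\omega=o(1)$ of $p$. Since $\pi^r\ge\alpha$, they define valid counts, and the moves between them are allowed.

The rule decodes the state from the counts and the round number, performs the transition, and writes the new state. If any of this is impossible, it leaves the counts unchanged. This is a count-based rule, and it follows the abstract machine on every good run.

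A step at scale $s$ has discrepancy at most $Cg^2s^2$. It therefore suffices to bound the sum of $s^2$ over the steps, which we call the *cost*, and multiply by $\Gamma+1$.

**Step 4: Durations.** Let $D_\ell$ be the length of a call of level $\ell$. An averager reads at most $2dm^2$ inputs, so $D_0\le2d/\delta_0^2$.

In Phase A, each input above level 0 has at most $g^{d+1}b$ slots. In Phase B, the total number of slots in a call is at most
$$\sum_i d\,m_i^2\cdot gm_i(2^ig)^d=d\,g^{d+1}b^3\sum_i2^{i(d-3)}\le d\,g^{d+2}b^3 .$$
This is the only place where $d\le3$ is used.

In both cases $D_{\ell+1}\le g^{d+3}b^3D_\ell$, so $D_\ell\lessapprox\delta_0/\delta_\ell^3$. A run makes at most $(2db^2)^{L-\ell}\lessapprox(\delta_\ell/\varepsilon)^2$ calls of level $\ell$ in a phase. Consequently,
$$\#\{\text{active steps}\}\lessapprox\frac1{\varepsilon^2},\qquad \#\{\text{steps parked with }Y_\ell\}\lessapprox\frac{\delta_0}{\delta_\ell\,\varepsilon^2}. \tag{5}$$

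**Step 5: Condition (4) for Phase A.** A state parked with $Y_\ell$ holds at most $\log_2(\delta_\ell/\varepsilon)$ extra bits per coordinate. Each anchor thus has at most $2g^{d+1}b(\delta_\ell/\varepsilon)^d\le b^2(\beta\delta_\ell)^d$ such states.

If level 0 is in stage $i$, each address has at most $g^{d+1}2^{kd-i}/\sigma$ active states. If $s=2^k\sigma$, then $2^{kd}/\sigma\le(\beta s)^d$, because $\sigma^{d+1}\ge\beta^{-d}$. If $s=\omega$, we use $2^{k-i}\le\sigma/\varepsilon$ and $2^i\le\omega/\sigma$ to get
$$2^{kd-i}/\sigma\le\omega^{d-1}\varepsilon^{-d}\le(\beta\omega)^d .$$
This proves (4).

**Step 6: Cost.** Fix the stage indices of all levels, with sum $k$. A run spends $d^{L+1}\varepsilon^{-2}4^{-k}$ active steps with these indices, at scale at most $2^k\sigma$. There are at most $g^{L+1}$ choices of indices. So the active cost is $\lessapprox\sigma^2/\varepsilon^2$.

By (5), the parked cost is $\lessapprox\sum_\ell\sigma\delta_\ell/\varepsilon^2$. Thus Phase A$(\sigma,\varepsilon)$ costs $\lessapprox(\sigma/\varepsilon)^2$.

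After the warm-up, run A$(\sigma,\sigma/b)$ repeatedly until the scale is $\varepsilon_0$. This costs $\lessapprox1$. Then run A$(\varepsilon_0,\varepsilon)$ once and keep the result. The total cost is
$$\lessapprox(\varepsilon_0/\varepsilon)^2+N\varepsilon^2,$$
whether or not the phases finish before the horizon. Let $\varepsilon$ be the power of $b$ in $[1/(\omega\beta),\varepsilon_0]$ nearest to $(\varepsilon_0^2/N)^{1/4}$. The cost is then $\lessapprox1+(N/N_0)^{1/2}+N/B^2$. ∎

## Appendix C. Proof of Proposition 3

Since $d(d+2)=R^2-1$, the scales (1) satisfy
$$\frac1{\delta_0}=(\beta\sigma)^d,\qquad \delta_0\rho=\sigma^2,\qquad \frac{\sigma^2}{\varepsilon^2}=\Big(\frac\sigma\rho\Big)^d\frac{\delta_0}{\varepsilon}=\lambda^{2R^2}. \tag{6}$$

**Condition (4).** Each anchor has at most $g^{d+1}/\delta_0=g^{d+1}(\beta\sigma)^d$ active states, and at most one idle state of each scale.

A parked state consists of a level, a flag, the averager's memory, $a$ and $Y_\ell$. The memory has at most $g^{d+1}b^d$ values. The anchor determines one of $a$ and $Y_\ell$. Both are close to $p$ in a good run, so the other has at most $(4g+1)^d$ values. This gives at most $b^{d+1}$ parked states per anchor and scale. Since $\beta s\ge b^4$, condition (4) follows.

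**Cost of one phase.** By (5), the active cost is $\lessapprox\sigma^2/\varepsilon^2$. A parked state has $s^2=\min(\delta_\ell,\rho)^2\le\delta_\ell\rho$, so the parked cost is $\lessapprox\delta_0\rho/\varepsilon^2$.

The phase lasts $(\sigma/\rho)^dD_L\lessapprox(\sigma/\rho)^d\delta_0/\varepsilon^3$ steps, and an idle step costs $\lessapprox\varepsilon^2$. By (6), the active, parked and idle costs are each $\lessapprox\lambda^{2R^2}$.

**Schedule.** Use the warm-up and Phase A to reach scale $\varepsilon(b^2)$, at cost $\lessapprox1$. Then run B$(b^3)$, B$(b^4)$, and so on. Stop after the first phase for which $\lambda^{4R^2+2}\ge N\varepsilon_0^2$ or $\varepsilon(b\lambda)<1/(\omega\beta)$, and keep its estimate.

The phases cost $\lessapprox1+(N/N_0)^{\kappa_R}$ in total. The remaining steps cost at most $2N\varepsilon(\lambda)^2$. This is at most $2\lambda^{2R^2}$ under the first stopping condition, and $\lessapprox N/B^2$ under the second. ∎

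## Appendix D. Proof of Lemma 1

Assume $J,Q>0$, since otherwise the claims are trivial. Fix $h>0$. Let $H(z)=z^2/(2h)$ for $|z|\le h$ and $H(z)=|z|-h/2$ otherwise. Put $K(z)=|z|-H(z)$. Then $0\le K\le h/2$, and $H'$ is $(1/h)$-Lipschitz.

For a finite measure $\nu$ on $\mathbb R$ with total mass $|\nu|$, define
$$\Phi(\nu)=\frac1{|\nu|}\iint K(y-y')\,d\nu(y)\,d\nu(y'),\qquad \Phi(0)=0 .$$
The derivative of $\Phi$ with respect to mass added at $y$ is $2\mathbb EK(y-Y)-\mathbb EK(Y-Y')$, where $Y,Y'$ are independent with law $\nu/|\nu|$. This lies in $[-h/2,h]$. So adding or removing mass changes $\Phi$ by at most $h$ per unit.

Let $\nu$ record the values carried by the flow. Mass leaving $x$ has value $q(x)$, which becomes $q(x,r)$ on label $r$. All injections and releases together lower $\Phi$ by at most $2hJ$.

Now consider the move out of a layer with total mass $A>0$. Draw nodes $x,x'$ independently from $\mu/A$, and give them independent labels. Both values receive increments with mean zero.

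By Jensen's inequality, their expected distance does not decrease. If $x=x'$, it increases from zero to at least $\Delta(x)/(2R^2)$, because all $p_r\ge1/(2R)$. The expectation of $H$ at their difference increases by at most $(\Delta(x)^2+\Delta(x')^2)/(2h)$. Hence the move raises $\Phi$ by at least
$$\sum_{x\text{ in the layer}}\Big(\frac{\mu(x)^2\Delta(x)}{2R^2A}-\frac{\mu(x)\Delta(x)^2}h\Big).$$

Since $\Phi$ starts and ends at zero,
$$\sum_x\frac{\mu(x)^2\Delta(x)}{A(x)}\le2R^2\Big(2hJ+\frac Qh\Big).$$
Taking $h=\sqrt{Q/(2J)}$ proves the first claim.

For the second, nodes with $\mu>\eta A$ satisfy $\mu\Delta\le\mu^2\Delta/(\eta A)$. The other nodes contribute at most $\sqrt{Q\Lambda_\eta}$ by Cauchy–Schwarz. ∎

## Appendix E. Proof of Lemma 2

Take $\eta=72R^3\delta$, and write $\Lambda=\Lambda_\eta$ for the flow $\mu$.

**Bounding $J$.** At a releasing node before layer $n$, let $w,w'$ be the arriving masses and define the payoff $f=\operatorname{sign}(w'-w)$. At layer $n$ put $f=0$.

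Define a valuation $\tilde q$ for $\mu$ by backward recursion, with $\tilde q(x,r)=f(xr)$ when $xr$ is a releasing node. Let $\tilde\Delta$ and $\tilde Q$ be the associated quantities, and let $\iota(x)$ be the common injections. Telescoping over the layers gives
$$\sum wf-\sum\iota\tilde q=0,\qquad \sum w'f-\sum\iota\tilde q=\sum_x\mu'(x)\sum_r(p'_r-p_r)\tilde q(x,r).$$

The release rule ensures $|w'-w|\ge(w+w')/3$. The combined mass released before layer $n$ is $2J-e$. Subtracting the two identities and using $\mu'\le2\mu$ therefore yields
$$\frac{2J-e}3\le2\delta\sum_x\mu(x)\tilde\Delta(x). \tag{7}$$

The variance of $\tilde q(x,r)$ under $r\sim p$ is at least $\tilde\Delta(x)^2/(4R)$. Telescoping $\tilde q^2$ shows that the $\mu$-weighted sum of these variances is $\sum wf^2-\sum\iota\tilde q^2\le J$. Thus $\tilde Q\le4RJ$.

By Lemma 1, the right side of (7) is at most $J/3+4\delta\sqrt{RJ\Lambda}$. Hence $J\le e+12\delta\sqrt{RJ\Lambda}$, which implies
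$$J\le2e+144R\,\delta^2\Lambda .$$
Applying Lemma 1 to the given valuation, we obtain
$$\Big(\sum\mu\Delta\Big)^2\le CQ\,(\Lambda+e/\delta^2). \tag{8}$$

**Bounding $\Lambda$.** Nodes farther than $\sigma$ from $p$ carry total mass at most $W/\sigma^2$. Each layer has at most $C(B\sigma)^d$ other nodes, and each of those counted in $\Lambda$ has mass at most $\eta A$. Therefore
$$\Lambda\le W/\sigma^2+C(B\sigma)^d\,\delta\sum_x\mu(x).$$

Every location $v$ satisfies $\delta^2\le2R(\|v-p\|^2+\|v-p'\|^2)$. Together with $\mu\le2\mu'$, this gives $\sum_x\mu(x)\le4RW/\delta^2$. Substituting into (8) proves the lemma. ∎

## Appendix F. Proof of Lemma 3

Assume $\varepsilon\le1/(16R)$, since otherwise the term $1/\rho$ already gives (2).

Let $P_p(x)$ be the probability of reaching $x$. Let $Z$ be the first coordinate of the final location, and let $q_p(x)$ be its expectation starting from $x$. Setting $q(x,r)=q_p(xr)$ gives a valuation for every $p$-flow. Denote its differences by $\Delta_p$, and put
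$$I_p=\sum_xP_p(x)\Delta_p(x),\qquad Q_p=\sum_xP_p(x)\Delta_p(x)^2,$$
with sums over layers before $n$. Orthogonality of martingale increments gives $Q_p\le4R\operatorname{Var}_pZ$. So the average of $Q_p$ over $\mathcal C$ is at most $4R\varepsilon^2$.

**Step 1: $I_p$ is large on average.** Treat $p_1,\dots,p_d$ as the free coordinates. Then
$$\Big|\frac{\partial\,\mathbb E_pZ}{\partial p_1}\Big|=\Big|\sum_xP_p(x)\big(q_p(x1)-q_p(xR)\big)\Big|\le I_p .$$
Let $\varphi(p_1)$ be the tent function of height one on $[1/(2R),1/R]$. It has mean $1/2$, and $|\varphi'|=4R$. Integration by parts gives
$$\operatorname{avg}I_p\ge\operatorname{avg}\Big[\varphi\,\frac{\partial\,\mathbb E_pZ}{\partial p_1}\Big]=\frac12-\operatorname{avg}\big[\varphi'\,(\mathbb E_pZ-p_1)\big]\ge\frac12-4R\varepsilon\ge\frac14. \tag{9}$$

**Step 2: Decomposition into twins.** Let $\mathcal P$ be the intersection of $\mathcal C$ with a shifted grid of spacing $\rho$. It has $(2R\rho)^{-d}$ points. For $p\in\mathcal P$ we construct a decomposition
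$$P_p(x)=\nu_p(x)+\sum_{p'\in\mathcal P\setminus\{p\}}\mu_{p,p'}(x)$$
in which $\mu_{p,p'}$ and $\mu_{p',p}$ are twins. We call $\nu_p$ the *free mass*.

All mass arrives free at the root. Proceed layer by layer, moving every component of $P_p$ according to $p$. At each node before layer $n$, do the following.

1. Apply the release rule to every pair of twins, and add the released masses to the respective free masses.
2. While two distinct points $p,p'$ have positive free mass, subtract the smaller amount from both and inject it into $\mu_{p,p'}$ and $\mu_{p',p}$.

Each iteration sets one free mass to zero. So the loop ends, and at most one point has free mass leaving the node.

In the next two steps, bars denote averages over $\mathcal P$, and $\Psi_p$ is the accumulated squared error under $p$.

**Step 3: Paired mass.** Distinct grid points have $\delta\ge\rho$. Over all ordered pairs, the quantities $Q$, $W$ and $e$ of Lemma 2 sum to at most $\sum_pQ_p$, $2\sum_p\Psi_p$ and $2|\mathcal P|$, respectively. Lemma 2 and Cauchy–Schwarz show that the paired mass contributes to $\bar I$ at most
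$$C\sqrt{\bar Q}\,\Bigg[\sqrt{\bar\Psi\Big(\frac{(B\sigma)^d}\rho+\frac1{\sigma^2}\Big)}+\frac1\rho\Bigg]. \tag{10}$$

**Step 4: Free mass.** The full flow $P_p$ has $A=J=1$. So Lemma 1 gives $\sum_xP_p^2\Delta_p\le6R^2\sqrt{Q_p}$.

At most $CnB^d$ pairs $(p,x)$ have $\nu_p(x)>0$. For each of them,
$$\nu_p\Delta_p\le(P_p^2\Delta_p)^{1/3}(P_p\Delta_p^2)^{1/3}.$$
By Hölder's inequality, the free mass contributes to $\bar I$ at most
$$C\Big(\frac{nB^d}{|\mathcal P|}\Big)^{1/3}\bar Q^{1/6}\,\bar Q^{1/3}\le C\sqrt{\bar Q}\,(nB^d\rho^d)^{1/3}. \tag{11}$$

Finally, average (10) and (11) over a uniform shift of the grid and apply Cauchy–Schwarz. Grid averages become averages over $\mathcal C$. Comparing with (9) gives (2). ∎

## Appendix G. Proof of Theorem 1

The upper bounds are Propositions 2 and 3. For the lower bound we may replace $N$ by $\lfloor N\rfloor$, at the cost of a constant factor.

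**Reduction to a program.** Draw $p$ uniformly from $\mathcal C$, and let $X_1,X_2,\dots$ be i.i.d. with law $p$. Split the rounds into blocks of length $\Gamma+1$. Use the batch distribution $U(X_\tau)$ of (3) throughout block $\tau$. For each $p$, this stream satisfies Assumption 1 with $\pi=\alpha'\mathbf 1+(1-R\alpha')p$.

Fix the rule's random choices so that its discrepancy, averaged over $p$, does not increase. Call this average $\bar\psi$. For some position within a block, the rounds in that position contribute at most $\bar\psi/(\Gamma+1)$.

Let the node in layer $\tau$ be the pair $(v_t,X_\tau)$, where $t$ is the round in that position of block $\tau$. This pair and $X_{\tau+1}$ determine the next node. Give the node the location $(v_t-\alpha'\mathbf 1)/(1-R\alpha')$, and locate the root in the same way using $v_0$. Each vector of counts corresponds to at most $R$ nodes per layer, so the program is sparse.

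Let $\Psi$ be its accumulated error over layers $0,\dots,N$. Layer 1 has at most $R$ reachable locations, so its error is at least $c$. The error at the root is at most $C$. Hence $\bar\psi\ge c(\Gamma+1)\Psi$.

Each layer has at most $CB^d$ locations. With probability at least $1/2$, the point $p$ is at distance at least $c/B$ from all of them. Thus
$$\Psi\ge c\,(1+N/B^2). \tag{12}$$

**The middle term.** Define $\lambda$ by $N=N_0\lambda^{4R^2+2}$. It remains to show $\Psi\ge c\lambda^{2R^2}$.

If $\lambda\le1$, this follows from (12). If $\lambda\ge B^{1/R}$, it also follows from (12), because $N/B^2=\lambda^{4R^2+2}B^{-2/R}\ge\lambda^{2R^2}$.

Suppose now that $1<\lambda<B^{1/R}$. Some layer $n\le N$ has error at most $\Psi/N$. Apply Lemma 3 to the program cut off at that layer. Take $\sigma=N_0^{-1/2}\lambda^{-1}$, which is at least $1/B$, and take an admissible $\rho$ within a constant factor of $N_0^{-1/2}\lambda^{-(d+2)}$. Then
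$$\frac{(B\sigma)^d}\rho+\frac1{\sigma^2}\le CN_0\lambda^2,\qquad \frac1\rho+(NB^d\rho^d)^{1/3}\le C\sqrt{N_0}\,\lambda^{R^2+1}.$$
Dividing (2) by $\sqrt{N_0}$ gives
$$\frac{c\,\lambda^{2R^2+1}}{\sqrt\Psi}\le\lambda\sqrt\Psi+\lambda^{R^2+1}.$$

Writing $\Psi=\zeta\lambda^{2R^2}$, this becomes $c\le\zeta+\sqrt\zeta$. So $\zeta$ is bounded below by a positive constant, and $\Psi\ge c\,(N/N_0)^{\kappa_R}$. Together with (12), this proves $\psi^*\ge cF(\kappa_R)$. ∎
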